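\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{\bf Data-Driven Disturbance Observers without Inversion\\ and the Cost of Not Knowing a Linear Gaussian Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work constructs a data-driven disturbance observer for LTI plants of unknown order, delay, poles, zeros and noise covariance. The observer learns in closed loop and needs no disturbance-free experiment. The noise is Gaussian, and the input disturbance follows a known stable Gaussian model with positive spectrum. The benchmark is the Kalman observer of the true plant, which is assumed to be in steady state with nonsingular innovations. Suppose that the signals grow at most polynomially, as they do under a stabilizing linear outer controller. Then the residual disturbance energy over $T$ steps exceeds that of the benchmark by at most $c\sqrt T+O(\log^2T)$, where $c$ depends only on the disturbance model and the number $p$ of outputs. For a first-order disturbance with pole $a\in(0,1)$ and known $T$, the excess is at most $(2+o(1))Ja\sqrt{pT/(1-a^2)}$, where $J$ is the residual power of the benchmark. With zero command, no observer improves this constant near any stable plant with independent, nondegenerate sensor noise. For such plants and disturbances, the relative cost of not knowing the plant is therefore asymptotically independent of its dynamics.
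\end{abstract}

\section{Introduction}

\noindent The behavioral approach \cite{Willems} lets recorded trajectories take the place of a model. Eun, Lee and Shim \cite{ELS} used it to build the $L$-delay inverse of a linear system from Hankel matrices. They placed this inverse in a disturbance observer \cite{Ohishi,ShimJo}, so that an input disturbance $d$ is reduced to $(1-z^{-L})d$. Their construction needs exact data, a known delay, and an experiment in which the whole plant input is known. Like the classical observer, it is also limited by unstable zeros of the plant.

This paper takes up the question behind that construction: \emph{can an observer that knows nothing about the plant, and sees only noisy data from the disturbed loop, reject the disturbance as well as the best model-based observer, and at what cost?} Two difficulties arise. The disturbance is never measured, so the observer cannot evaluate its own error. Moreover, the estimate is fed back, and a small model error can destabilize the loop.

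We answer the question in the Gaussian setting of Section II, where a model of the disturbance is known and the Kalman observer of the true plant is in steady state. Let $J$ be the residual disturbance power of that observer, and suppose that the loop signals grow at most polynomially. Theorem \ref{thm:general} gives one observer whose average residual power over $T$ steps is at most $J+c/\sqrt T+O(\log^2T/T)$, with $c$ independent of the plant dynamics. For a slowly varying disturbance $d(k+1)=a\,d(k)+\text{noise}$, $p$ outputs and a known horizon, Theorem \ref{thm:main} improves this to
\begin{equation}\label{law}
\frac1T\sum_{k<T}\EE\|d(k)-\hat d(k)\|^2\le J\left(1+\frac{2a+o(1)}{\sqrt{1-a^2}}\sqrt{\frac pT}\,\right).
\end{equation}
Theorem \ref{thm:lower} shows that, with zero command, the constant in \eqref{law} is optimal near every stable plant with independent, nondegenerate sensor noise. The order of the plant enters only a lower-order term, and its conditioning enters only through a logarithm in that term. Neither invertibility nor the minimum-phase property is assumed.

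The construction replaces the inverse of the plant by a whitening filter. The optimal observer is the disturbance model driven by the output innovations through one constant gain. The innovations can be learned under any feedback, and the gain can be learned from a weak probing signal that is \emph{hidden} from the whitening filter.

Data-driven input reconstruction is also studied in \cite{Shi,BSLS,BS}. For exact data, the recursion of \cite{BSLS} converges if and only if the invariant zeros are stable, and \cite{BS} admits other zeros when the signals are periodic. The estimator of \cite{Ansari} handles unstable zeros but uses a plant model. The controller of \cite{Hu} is learned in closed loop by probing, for a disturbance that is measured. In adaptive linear quadratic control, regret of order $\sqrt T$ is known to be attainable and in general necessary \cite{SF,SSH,ZS}, and \cite{Liu} classifies the rates on fixed parameter sets. The constants there depend on the system and can be exponential in its order \cite{Hard}. A sharp constant for a scalar observation experiment is found in \cite{Sharp}. We are not aware of an earlier regret bound for a disturbance observer with an unknown plant.

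Several ingredients are borrowed. Building an estimator on adaptively computed innovations goes back to self-tuning smoothers \cite{HW}, and online learning of the Kalman predictor is analyzed in \cite{TP}. We use Bayesian mixtures \cite{CB}, the transform of \cite{Rosenblatt}, and the transport inequality of \cite{Talagrand}. The lower bound uses the van Trees method \cite{GL} along directions that optimal feedback does not excite, an idea taken from \cite{SF,ZS}.

Section II reviews the model-based observer. Section III constructs the innovations from data, and Section IV applies them to disturbance observers. Section V proves the lower bound, and Section VI concludes.

\section{Review of Model-based Disturbance Observers}

The plant and the disturbance are described by
\begin{subequations}\label{sys}
\begin{align}
x(k+1)&=Ax(k)+B(u(k)+d(k))+w(k),\\
y(k)&=Cx(k)+D(u(k)+d(k))+v(k),\\
\xi(k+1)&=F\xi(k)+Q^{1/2}\omega_d(k),\qquad d(k)=H\xi(k),
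\end{align}
\end{subequations}
where $x\in\RR^n$, $u,d\in\RR^m$, $y\in\RR^p$ and $\xi\in\RR^r$. The noise $(w,v)$ is centered, white and Gaussian with any covariance, possibly zero. The noise $\omega_d$ is standard white Gaussian and independent of $(w,v)$. Only $(F,H,Q)$ and $p$ are known.

A filter $Y=\sum_{j\ge0}Y_jz^{-j}$ always acts from rest. Its $H_2$ and $H_\infty$ norms are $\|Y\|_2$ and $\|Y\|_\infty$, and $\langle Z,Y\rangle:=\sum_jZ_jY_j^\top$. The norm of a finite signal is the Euclidean norm of its stacked values. For a random signal or matrix, $\rms{\cdot}^2$ is the expected sum of its squared entries. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $(F,H,Q)$ and $p$, unless stated otherwise. Define
\[
M=H(zI-F)^{-1},\qquad Y^\circ=H(I-z^{-1}F)^{-1}Q^{1/2},\qquad Z^\circ=F(I-z^{-1}F)^{-1}Q^{1/2}.
\]
We assume that $F$ is Schur stable, that $(F,H)$ is observable, and that the disturbance spectrum $Y^\circ Y^{\circ*}$ is positive definite on the unit circle. Coordinates are chosen so that $F^\top F+H^\top H=I$. Then
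\begin{equation}\label{iso}
\|M\Delta\|_2=\|\Delta\|_F\quad\text{for every constant matrix }\Delta.
\end{equation}
Let $\Sigma=F\Sigma F^\top+Q$ be the stationary covariance of $\xi$.

Let $(\mathcal A,\mathcal B,\mathcal C,D)$ be the matrices of \eqref{sys} with state $\chi=(x,\xi)$ and input $u$, and put $\nu=n+r$. Its Kalman filter is
\begin{equation}\label{KF}
\hat\chi(k+1)=\mathcal A\hat\chi(k)+\mathcal Bu(k)+\mathcal K\Lambda\eps(k),\qquad
\eps(k)=\Lambda^{-1}\big(y(k)-\mathcal C\hat\chi(k)-Du(k)\big).
\end{equation}

\begin{definition}\label{def:regular}
The plant is \emph{regular} if the following hold.
\begin{enumerate}
\item The filtering Riccati equation of \eqref{sys} has a solution $\mathcal P\succeq0$ with gain $\mathcal K$ and innovation covariance $\Lambda\Lambda^\top\succ0$, such that all eigenvalues of $\mathcal A_c=\mathcal A-\mathcal K\mathcal C$ lie in the closed unit disc. We take $\Lambda$ lower triangular with positive diagonal.
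\item The filter is in steady state: $\chi(0)-\hat\chi(0)\sim N(0,\mathcal P)$, and this vector, $\hat\chi(0)$ and the noises are independent. The vector $\hat\chi(0)$ is square integrable and $\EE\|\xi(0)\|^2\le\tr\Sigma$.
\end{enumerate}
\end{definition}

The first condition holds for every detectable plant with $\operatorname{Cov}v\succ0$ \cite{dSGG}. It also holds for every stable plant whose uncontrolled output has a positive definite spectrum \cite[Ch.~8]{KSH}. The second condition is customary in regret analysis \cite{TP,ZS}. The data-driven observer does not know $\hat\chi(0)$.

A \emph{disturbance observer} applies $u(k)=u_0(k)-\hat d(k)$. The command $u_0(k)$ is any function of $k$ and $y(0),\dots,y(k-1)$, and represents the outer controller. The estimate $\hat d(k)$ may depend on these outputs, on the commands up to time $k$, and on independent random numbers.

For a regular plant, neither $\eps$ nor $\chi-\hat\chi$ depends on the input. The sequence $\eps$ is standard white Gaussian, and $\chi(k)-\hat\chi(k)$ is independent of $\hat\chi(0),\eps(0),\dots,\eps(k-1)$. Let $\Gamma$ consist of the last $r$ rows of $\mathcal K\Lambda$, and let $P$ be the lower right $r\times r$ block of $\mathcal P$. The Kalman observer is
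\begin{equation}\label{oracle}
\hat\xi(k+1)=F\hat\xi(k)+\Gamma\eps(k),\qquad d^*(k)=H\hat\xi(k),
\end{equation}
and $P=FPF^\top+Q-\Gamma\Gamma^\top$. Its residual power is $J=\tr HPH^\top$. By the independence just noted, the \emph{regret} of any observer is
\begin{equation}\label{regret}
\Reg(T):=\sum_{k<T}\big(\EE\|d(k)-\hat d(k)\|^2-J\big)=\sum_{k<T}\EE\|\hat d(k)-d^*(k)\|^2 .
\end{equation}
In particular, no observer does better than $J$.

Apart from a free response, \eqref{KF} reads $\eps=Wy-Eu$ for two filters $W$ and $E$. Put
\[
U=EY^\circ,\qquad S=I-M\Gamma E .
\]
The filter $S$ maps $d$ to the residual $d-d^*$. The next lemma gives bounds that are common to all plants.

\begin{lemma}\label{lem:model}
For a regular plant, $E$ is stable and
\begin{gather}
\|U\|_\infty\le1,\qquad \|E\|_\infty\lesssim1,\qquad \textstyle\sum_jj\|U_j\|_F^2\le\nu,\label{bounds}\\
\Gamma=\langle Z^\circ,U\rangle,\qquad \langle Z^\circ,SY^\circ\rangle=FPH^\top.\label{gain}
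\end{gather}
In particular, $\|\Gamma\|_F\le\|Z^\circ\|_2$.
\end{lemma}

\begin{proof}
Let $G$ be the transfer matrix of the plant. Since $\eps$ does not depend on $u$, we have $E=WG$. Hence $\eps$ is the sum of $z^{-1}U\omega_d$ and a sequence independent of $\omega_d$. Since $\eps$ has identity covariance, every finite Toeplitz matrix of $U$ is a contraction. Thus $U$ is stable and $\|U\|_\infty\le1$.

As $Y^\circ Y^{\circ*}\succ0$, it follows that $\|E(z)\|\lesssim1$ on the unit circle. The poles of $E$ are eigenvalues of $\mathcal A_c$, so they lie strictly inside the circle. The error recursion of \eqref{KF} realizes $U$ with the state matrix $\mathcal A_c$. The Hankel matrix $[U_{i+j+1}]_{i,j\ge0}$ therefore has rank at most $\nu$, and its norm is at most $\|U\|_\infty$. Its squared Frobenius norm is $\sum_jj\|U_j\|_F^2$. This proves \eqref{bounds}.

For every $k$, the Kalman gain satisfies
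\[
\Gamma=\EE\,\xi(k+1)\eps(k)^\top=F^{k+1}\EE\,\xi(0)\eps(k)^\top+\sum_{j<k}F^{j+1}Q^{1/2}U_j^\top .
\]
Letting $k\to\infty$ gives the first identity in \eqref{gain}. The second follows from $\langle Z^\circ,Y^\circ\rangle=F\Sigma H^\top$ and
\[
\langle Z^\circ,M\Gamma U\rangle=\sum_{i\ge1}F^i\Gamma\Gamma^\top(F^{i-1})^\top H^\top=F(\Sigma-P)H^\top .\qedhere
\]
\end{proof}

Call a map of $\RR^s$ \emph{increasing triangular} if its $i$th component depends only on the first $i$ arguments, and is continuous and strictly increasing in the $i$th. We write $\KL$ for relative entropy.

\begin{theorem}[see \cite{Talagrand}]\label{thm:tal}
Let $g\sim N(0,I)$, and let $h$ be the image of $g$ under an increasing triangular map. Then $\EE\|h-g\|^2\le2\KL(\operatorname{law}(h)\,\|\,N(0,I))$.
\end{theorem}

This is Talagrand's inequality for the monotone coupling on the line, applied conditionally to each coordinate and summed by the chain rule.

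\section{Data-based Construction of Innovations}

Consider a record $(u(k),y(k))$, $0\le k<N$, with all signals set to zero for $k<0$. An \emph{ARMAX model} $\vartheta$ of order $s$ assigns to it a residual $e_\vartheta$ through
\begin{equation}\label{armax}
e_\vartheta(k)+\sum_{j=1}^sb_je_\vartheta(k-j)=\sum_{j=0}^s\big(\mathsf A_jy(k-j)-\mathsf B_ju(k-j)\big)+f_k .
\end{equation}
The $b_j$ are scalars, $f_k=0$ for $k\ge s$, and $\mathsf A_0$ is lower triangular with positive diagonal. There are $O(s)$ free coefficients. The likelihood of the record is
\[
p_\vartheta=(2\pi)^{-pN/2}(\det\mathsf A_0)^N\exp(-\|e_\vartheta\|^2/2).
\]
Choose the order $s\ge1$ with probability $2^{-s}$. Give the free coefficients independent standard Cauchy laws, conditioned to be positive on the diagonal of $\mathsf A_0$. Let $q$ be the average of $p_\vartheta$ under this prior.

Order the scalar outputs first by time and then by index. The ratios of successive mixture likelihoods give each output a conditional distribution function, determined by the earlier outputs and the inputs applied so far. The \emph{whitening filter} evaluates this function at the observed output, applies the standard normal quantile function, and clips the result to $[-N,N]$. Its output is denoted by $\hat\eps(k)\in\RR^p$, and it is available at time $k$.

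\begin{lemma}\label{lem:mix}
Let $\vartheta$ have order $s$, and let the roots of $z^s+b_1z^{s-1}+\dots+b_s$ lie in the closed unit disc. Let $K\ge2$ bound $s$, $N^s$, the moduli of all coefficients and of all entries of the record, and the reciprocals of the diagonal entries of $\mathsf A_0$. Then $\log(p_\vartheta/q)\lesssim s\log K$.
\end{lemma}

\begin{proof}
Write \eqref{armax} as $\mathcal Te_\vartheta=h$ with $\mathcal T$ lower triangular Toeplitz. Each factor $(1-\lambda z^{-1})^{-1}$ with $|\lambda|\le1$ has norm at most $N$ on $N$ samples. Hence $\|\mathcal T^{-1}\|\le K$. Also $\|h\|\lesssim K^4$, so $\|e_\vartheta\|\lesssim K^5$.

Change each coefficient by at most $t=K^{-12}$. Then $\mathcal T$ changes by at most $Kt$ and $h$ by $O(K^3t)$. Thus $e_\vartheta$ changes by $O(K^7t)$, and $\|e_\vartheta\|^2$ by $O(1)$. The term $N\log\det\mathsf A_0$ changes by $O(K^2t)$. The likelihood is therefore at least a constant multiple of $p_\vartheta$ on a box whose prior mass is at least $K^{-O(s)}$.
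\end{proof}

For a run of $T$ steps, define
\begin{gather*}
\kappa=2+T+n+\|\mathcal A\|+\|\mathcal B\|+\|\mathcal C\|+\|D\|+\|\mathcal K\|+\|\Lambda\|+\|\Lambda^{-1}\|+\sum_{k<T}\EE\big(\|x(k)\|+\|y(k)\|+\|u_0(k)\|\big),\\
R=\nu^2\log\kappa .
\end{gather*}

The run is divided into \emph{epochs}. In an epoch of length $N\le T$, time is counted from zero and the plant receives
\[
u=u_c+\eta,\qquad \eta=\alpha Y\omega .
\]
Here $\alpha\in[0,1]$ is deterministic and $\omega$ is fresh standard white Gaussian noise in $\RR^r$. The stable filter $Y$ is chosen before the epoch and satisfies $\|Y\|_\infty\lesssim1$. The value $u_c(k)$ is determined by the data from earlier epochs and the outputs before time $k$, and $\|u_c(k)-u_0(k)\|\lesssim T$. The whitening filter is restarted and is given the record $(u_c,y)$, so it does not see the probe $\eta$. Put
\[
\psi=\alpha EY\omega,\qquad \eps'=\eps+\psi,\qquad \delta=\hat\eps-\eps' .
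\]
Let $\mathcal G$ be the $\sigma$-field generated by $\hat\chi(0)$ and by the innovations and probing noises before the epoch.

\begin{lemma}\label{lem:white}
For a regular plant, $\delta$ is determined by $\mathcal G$ and $\eps'$, and
\[
\rms{\delta}^2\lesssim R+\alpha^4N .
\]
The same bound holds for an epoch that is cut short by the horizon.
\end{lemma}

\begin{proof}
Condition on $\mathcal G$. Start \eqref{KF} from its true state at the beginning of the epoch, but feed it $(u_c,y)$ in place of $(u,y)$. Its output is then $\eps+E\eta=\eps'$. Hence $y(k)$ equals $\Lambda\eps'(k)$ plus a function of the earlier outputs. So $y$ is an increasing triangular image of $\eps'$, which proves the first claim.

Multiplying this filter by $\det(I-z^{-1}\mathcal A_c)$ shows that $\eps'=e_\vartheta$ for an ARMAX model of order $\nu$ with $\mathsf A_0=\Lambda^{-1}$. Its coefficients are at most $\kappa^{O(\nu)}(1+\|\hat\chi\|)$, where $\hat\chi$ is the initial filter state, and $\EE\|\hat\chi\|\le\EE\|\chi\|\lesssim\kappa$. Lemma \ref{lem:mix} and Jensen's inequality give, without conditioning,
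\begin{equation}\label{red}
\EE\log(p_\vartheta/q)\lesssim R .
\end{equation}

Once the feedback law for $u_c$ is substituted, $p_\vartheta$ and $q$ are probability densities of $y$. The first is the density that $y$ would have if $\eps'$ were standard Gaussian. In fact $\eps'\sim N(0,I+\alpha^2\Xi)$ with $\Xi\succeq0$ and $\|\Xi\|\le\|EY\|_\infty^2\lesssim1$. The true density $p'$ of $y$ therefore satisfies
\[
\KL(p'\|p_\vartheta)=\tfrac12\tr\big(\alpha^2\Xi-\log(I+\alpha^2\Xi)\big)\lesssim\alpha^4N .
\]
With \eqref{red}, this gives $\EE\KL(p'\|q)\lesssim R+\alpha^4N$.

By Cholesky factorization, $\eps'$ is an increasing triangular image of a standard Gaussian vector $g$. So is the unclipped output $h$ of the whitening filter. The map $y\mapsto h$ is injective and carries $q$ to $N(0,I)$. Hence the relative entropy of the law of $h$ from $N(0,I)$ is $\KL(p'\|q)$. Theorem \ref{thm:tal} yields
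\[
\rms{h-g}^2\lesssim R+\alpha^4N,\qquad \rms{\eps'-g}^2\lesssim\alpha^4N .
\]
Clipping is $1$-Lipschitz. It changes $\eps'$ by $O(1)$ in mean square, because the entries of $\eps'$ have bounded fourth moments. The bound follows. The argument applies unchanged to an initial segment of the epoch.
\end{proof}

For an $r\times r$ filter $Z$, define the correlation
\[
\hat\Gamma[Z]=\frac1{\alpha N}\sum_{k<N}(Z\omega)(k)\,\hat\eps(k)^\top .
\]
The leading term of its error does not contain $R$. This is the reason for hiding the probe.

\begin{lemma}\label{lem:corr}
Let the plant be regular, the epoch be complete, and $\alpha^2N\ge1$. Let $Z$ be chosen before the epoch, with $\|Z\|_\infty\lesssim1$ and $\sum_jj\|Z_j\|\lesssim\sqrt N$. Then
\[
\rms{\hat\Gamma[Z]-\langle Z,EY\rangle}\le\sqrt{\frac{p\,\EE\|Z\|_2^2}{\alpha^2N}}+O\Big(\sqrt{R/N+\alpha^4}\Big).
\]
\end{lemma}

\begin{proof}
Put $\zeta=Z\omega$, substitute $\hat\eps=\eps+\psi+\delta$, and treat the three terms in turn.

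Given $\mathcal G$, the sequence $\eps$ is standard white noise independent of $\zeta$. The first term thus has mean square at most $p\,\EE\|Z\|_2^2/(\alpha^2N)$.

The conditional mean of the second term is $N^{-1}\sum_{k<N}\sum_{j\le k}Z_j(EY)_j^\top$. It differs from $\langle Z,EY\rangle$ by $O(N^{-1}\sum_jj\|Z_j\|)=O(N^{-1/2})$. Centered jointly Gaussian vectors $g_1,g_2\in\RR^N$ satisfy
\begin{equation}\label{wick}
\operatorname{Var}(g_1^\top g_2)\le2N\|\operatorname{Cov}g_1\|\,\|\operatorname{Cov}g_2\|
\end{equation}
by the fourth-moment formula. Each entry of the second term therefore has conditional variance $O(1/N)$.

For the third term, write $\zeta=\zeta_1+\zeta_2$ with $\zeta_1=\EE[\zeta\mid\mathcal G,\eps']$. Given $\mathcal G$, the pair $(\zeta,\eps')$ is Gaussian, its cross-covariance has norm $O(\alpha)$, and $\operatorname{Cov}\eps'\succeq I$. Hence $\|\zeta_1\|\lesssim\alpha\|\eps'\|$. Given $\mathcal G$ and $\eps'$, the vector $\zeta_2$ is centered with covariance of norm $O(1)$, while $\delta$ is fixed by Lemma \ref{lem:white}. It follows that
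\[
\EE\Big\|\sum_k\zeta(k)\delta(k)^\top\Big\|_F^2\lesssim\alpha^2\,\EE\big[\|\eps'\|^2\|\delta\|^2\big]+\rms{\delta}^2 .
\]
For a large constant $c$, the event $\|\eps'\|^2>cN$ has probability at most $e^{-N}$. Clipping gives $\|\delta\|\le N\sqrt{pN}+\|\eps'\|$, so this event contributes $O(1)$ to $\EE[\|\eps'\|^2\|\delta\|^2]$. By Lemma \ref{lem:white}, the mean square of the third term is
\[
\lesssim\frac{\alpha^2N+1}{\alpha^2N^2}\,(R+\alpha^4N)\lesssim\frac RN+\alpha^4 .\qedhere
\]
\end{proof}

\section{Application to Disturbance Observers}

The data-driven observer copies \eqref{oracle}:
\begin{equation}\label{observer}
\xi_o(k+1)=F\xi_o(k)+\hat\Gamma\hat\eps(k),\qquad u_c=u_0-H\xi_o,\qquad \hat d=H\xi_o-\eta .
\end{equation}
Its state starts at zero and is not reset between epochs. The gain $\hat\Gamma$ is constant in each epoch. An \emph{update with $Z$} replaces it, at the end of an epoch, by the projection of $\hat\Gamma[Z]$ onto the Frobenius ball of radius $\|Z^\circ\|_2$. That ball contains $\Gamma$, so the projection does not increase the error. Projection and clipping also give $\|\xi_o(k)\|\lesssim T$, as Section III requires.

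\begin{algo}[general disturbance model]\label{alg:1}
Start with $\hat\Gamma=0$. For $N=1,2,4,\dots$, run \eqref{observer} for an epoch of length $N$ with $Y=Y^\circ$ and $\alpha=N^{-1/4}$, and then update with $Z^\circ$.
\end{algo}

\begin{theorem}\label{thm:general}
For every regular plant, every outer controller and every $T\ge2$, Algorithm \ref{alg:1} satisfies
\[
\Reg(T)\le c\,\big(\sqrt T+R\log T\big),
\]
where $c$ depends only on $(F,H,Q)$ and $p$.
\end{theorem}

\begin{proof}
Concatenate the signals $\eta$, $\psi$ and $\delta$ of the epochs. From \eqref{oracle} and \eqref{observer},
\begin{equation}\label{error}
\hat d-d^*=M\big[(\hat\Gamma-\Gamma)\eps\big]-(\eta-M\Gamma\psi)+M\big[(\hat\Gamma-\Gamma)\psi+\hat\Gamma\delta\big]-HF^k\hat\xi(0).
\end{equation}
The last term has mean square $O(1)$. The filter $M$ and the gains are bounded, and each gain is fixed before its epoch. By Lemma \ref{lem:white}, the mean square of the other terms is at most a constant times the sum, over the epochs, of
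\begin{equation}\label{epochcost}
N\rms{\hat\Gamma-\Gamma}^2+\alpha^2N+R+\alpha^4N .
\end{equation}
By \eqref{gain} and Lemma \ref{lem:corr}, the gain used in an epoch of length $N$ has mean square error $O(N^{-1/2}+R/N)$. So \eqref{epochcost} is $O(\sqrt N+R)$. Summing over the powers of two up to $T$ and using \eqref{regret} completes the proof.
\end{proof}

Suppose that the outer controller is LTI and internally stabilizing, with a bounded reference. Since $\EE\|\hat d(k)\|\lesssim T$ by construction, $\kappa$ is at most $T^2$ times a constant of the loop. Thus $R$ is logarithmic in $T$, also for an open-loop unstable plant. The same conclusion on $R$ holds for a bounded command when $A$ has no eigenvalue outside the closed unit disc.

For a stabilized loop, let $\gamma$ be its $H_\infty$ gain from $d$ to $y$ without an observer. Let $y^*$ be its output with the Kalman observer and the same noises. Since $d^*$ does not depend on the input,
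\[
\sum_{k<T}\EE\|y(k)-y^*(k)\|^2\le\gamma^2\Reg(T).
\]
The data-driven loop therefore recovers the model-based loop in mean power, however large $\gamma$ is.

We now turn to the \emph{first-order model}
\begin{equation}\label{first}
F=aI_m,\qquad H=\beta I_m,\qquad 0<a<1,\qquad \beta=\sqrt{1-a^2},
\end{equation}
in which $Q\succ0$ is the stationary covariance of $d$. Write $Y[a]=\sum_ja^jY_j$. By Lemma \ref{lem:model},
\begin{equation}\label{formulas}
\Gamma=aQ^{1/2}U[a]^\top,\qquad \Pi:=Q-\Gamma\Gamma^\top,\qquad S=I-z^{-1}\Gamma UQ^{-1/2}.
\end{equation}
Moreover, $\Pi=\beta^2P$ and $J=\tr\Pi$. For \emph{any} stable $U$ with $\|U\|_\infty\le1$, the quantities defined by \eqref{formulas} satisfy
\begin{equation}\label{props}
\beta^2Q\preceq\Pi\preceq Q,\qquad S[a]=\Pi Q^{-1},\qquad \|Q^{-1/2}(I-S)Q^{1/2}\|_\infty\le a .
\end{equation}
In particular, $S^{-1}$ is stable and $\|S^{-1}\|_\infty\lesssim1$. The observer cancels a hidden probe just as it cancels the disturbance, leaving $S\eta$. This suggests shaping the probe by an estimate of $S^{-1}$.

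\begin{algo}[first-order model, horizon $T$]\label{alg:2}
Let $N$ be the least power of two with $N\ge T^{4/5}$. Put $\ell=\lceil N^{1/4}\rceil$ and $\mathcal E=(a/\beta)\sqrt{pT}$.
\begin{enumerate}
\item Run Algorithm \ref{alg:1} through its epoch of length $N$, including the update.
\item From that last epoch form $\tilde U=\sum_{j<\ell}\hat\Gamma[z^{-j}I]^\top z^{-j}$. Let $\hat U$ be the $H_2$ projection of $\tilde U$ onto the polynomials in $z^{-1}$ of degree less than $\ell$ and $H_\infty$ norm at most one. Compute $\hat\Pi$ and $\hat S$ from $\hat U$ by \eqref{formulas}, and set
\[
Y=\hat S^{-1}\frac{\beta\,\hat\Pi^{1/2}}{1-az^{-1}},\qquad Z=\frac{a\,\hat\Pi^{1/2}}{1-az^{-1}}.
\]
\item Run an epoch of length $N$ with this $Y$ and $\alpha^2=\mathcal E/N$. Then update with $Z$.
\item Run one epoch with $\alpha=0$ for the remaining time.
\end{enumerate}
\end{algo}

The algorithm requires $3N\le T$ and $1\le\mathcal E\le N$. These hold for all $T\ge T_0$, where $T_0$ depends only on $a$ and $p$. The following is the main result.

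\begin{theorem}\label{thm:main}
Assume \eqref{first}. For every regular plant, every outer controller and every $T\ge T_0$, Algorithm \ref{alg:2} satisfies
\[
\Reg(T)\le\frac{2aJ}{\sqrt{1-a^2}}\sqrt{pT}+c\,R\,T^{9/20},
\]
where $c$ depends only on $a$, $Q$ and $p$.
\end{theorem}

\begin{proof}
\emph{The estimate of $U$.} Lemma \ref{lem:corr} with $Z=z^{-j}I$ gives $\rms{\tilde U_j-U_j}^2\lesssim RN^{-1/2}$ for $j<\ell$. By \eqref{bounds}, $\sum_{j\ge\ell}\|U_j\|_F^2\le\nu/\ell$. The Fej\'er mean $U^f=\sum_{j<\ell}(1-j/\ell)U_jz^{-j}$ belongs to the convex set of step 2, and \eqref{bounds} gives $\|U^f-U\|_2^2\le\nu/\ell$. Projection implies $\|\hat U-U\|_2\le\|\tilde U-U\|_2+2\|U^f-U\|_2$. Since $\nu\le R$,
\[
\EE\|\hat U-U\|_2^2\lesssim\ell RN^{-1/2}+\nu/\ell\lesssim RT^{-1/5}.
\]
Both $U$ and $\hat U$ are contractions, and $Y\mapsto Y[a]$ is bounded on $H_2$. Hence $\|\hat S-S\|_2+\|\hat\Pi-\Pi\|\lesssim\|\hat U-U\|_2$. Also,
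\[
\|Y\|_\infty\lesssim1,\qquad \|\hat SY\|_2^2=\tr\hat\Pi,\qquad \|Z\|_2^2=(a/\beta)^2\tr\hat\Pi .
\]
Using $\|SY\|_2\le\|\hat SY\|_2+\|S-\hat S\|_2\|Y\|_\infty$ and $J\ge\beta^2\tr Q$, we obtain
\begin{equation}\label{mu}
\EE\|SY\|_2^2\le\mu^2,\qquad \EE\|Z\|_2^2\le(a/\beta)^2\mu^2,\qquad \mu=\sqrt J+O\big(\sqrt R\,T^{-1/10}\big).
\end{equation}

\emph{The final gain.} By \eqref{props}, $Y[a]=Q\hat\Pi^{-1/2}/\beta$. Since $U[a]=E[a]Q^{1/2}/\beta$,
\[
\langle Z,EY\rangle=a\hat\Pi^{1/2}Y[a]^\top E[a]^\top=(a/\beta)\,QE[a]^\top=\Gamma .
\]
This identity holds whatever $\hat U$ is. In step 3 we have $\alpha^4\lesssim T^{-3/5}$, and $Tp(a/\beta)^2/\mathcal E=\mathcal E$. Lemma \ref{lem:corr} and \eqref{mu} show that the gain used in step 4 satisfies
\begin{equation}\label{finalgain}
\sqrt T\,\rms{\hat\Gamma-\Gamma}\le\sqrt{\mathcal E}\,\mu+O\big(\sqrt R\,T^{1/5}\big).
\end{equation}

\emph{The regret.} Split \eqref{error} as $e_1+e_2+e_3$. Here $e_1=-(\eta-M\Gamma\psi)$, with $\eta$ and $\psi$ set to zero outside step 3. Likewise, $e_2=M[(\hat\Gamma-\Gamma)\eps]$, with $\eps$ set to zero outside step 4.

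During step 3, $e_1=-\alpha SY\omega$. Afterwards it is the free response of $M$ from a state of mean square $O(1)$. So $\rms{e_1}^2\le\mathcal E\mu^2+O(1)$. By \eqref{iso}, $\rms{e_2}$ is at most the left side of \eqref{finalgain}. The innovations of step 4 are centered and independent of all earlier data, so $\EE\,e_1^\top e_2=0$.

The term $e_3$ is bounded as in the proof of Theorem \ref{thm:general}. In \eqref{epochcost}, the term $\alpha^2N$ of step 3 and the gain error of step 4 are now absent. Hence
\[
\rms{e_3}^2\lesssim\sqrt N+R\log T+T^{1/5}\lesssim RT^{2/5}.
\]
Altogether, $\sqrt{\Reg(T)}\le\sqrt{2\mathcal EJ}+O(\sqrt R\,T^{1/5})$. Squaring and using $J\le\tr Q$ proves the theorem.
\end{proof}

When $\kappa$ is polynomial in $T$, Theorem \ref{thm:main} gives \eqref{law}.

\begin{example}
Consider a stable, noise-free, single-input single-output plant $G$ with no zero on the unit circle, and assume \eqref{first}. Then $U$ is, up to sign, the all-pass factor of $G$, and $J=Q(1-a^2U[a]^2)$. If $G$ is minimum phase with relative degree $L$, then $S=1-(a/z)^{L+1}$. As $a\to1$, this becomes the factor obtained in \cite{ELS}, with one more delay because $u(k)$ does not use $y(k)$ here.

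For $G=(z+2)/(z-0.5)$, every exact delayed inverse is unstable. With $a=0.95$ we get $|U[a]|=2.9/2.95$ and $J\approx0.128\,Q$. Under a bounded command, Algorithm \ref{alg:2} attains a residual power of at most $J(1+6.1/\sqrt T)$ for large $T$.
\end{example}

\begin{example}
Some knowledge of the disturbance is necessary. Let $x(k+1)=ax(k)+w(k)$ and $y=x+u+d$, with $x$ and $d$ scalar and stationary, and assume \eqref{first}. The law of the data depends only on $\operatorname{Var}x+\operatorname{Var}d$, whereas
\[
d^*(k)=\frac{a\operatorname{Var}d}{\operatorname{Var}x+\operatorname{Var}d}\,\big(y(k-1)-u(k-1)\big).
\]
If $Q$ is unknown, every observer thus has linear regret for one of two such systems.
\end{example}

\begin{remark}\label{rem:rls}
We do not claim that the mixture $q$ can be evaluated efficiently. However, the proofs use it only through \eqref{red}. Suppose that $T$ is known, that $\mathcal A_c$ is Schur stable, and that the loop signals have polynomially bounded second moments. Take instead the single order $s=\lceil\log^2T\rceil$, set all $b_j=0$, and give the other coefficients $N(0,e^s)$ priors, conditioned as before. Each row of \eqref{armax} is then a linear regression with a conjugate prior. Its predictive laws are Student distributions computed by recursive least squares.

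Truncating $W$, $E$ and the free response at lag $s$ changes the expected log-likelihood by $o(1)$, since their tails decay geometrically. In the proof of Lemma \ref{lem:mix} we now have $\mathcal T=I$, so $K$ need only bound $N$ in place of $N^s$. The expected negative logarithm of the prior mass of the box is $O(s^2)$. Theorems \ref{thm:general} and \ref{thm:main} then hold with $R$ replaced by a loop-dependent multiple of $\log^4T$.
\end{remark}

\section{Optimality of the Observer}

The lower bound applies to plants with $\|U\|_\infty<1$, which means that the output contains noise at every frequency. This holds if $A$ has no eigenvalue on the unit circle and $v$ is independent of $w$ with $\operatorname{Cov}v\succ0$. Indeed, the argument of Lemma \ref{lem:model} then gives $UU^*+W(\operatorname{Cov}v)W^*\preceq I$, and $W^{-1}$ is bounded on the circle. Let $\|\cdot\|_*$ denote the sum of the singular values.

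\begin{theorem}\label{thm:lower}
Let $u_0=0$, and fix a regular plant whose quantities are marked with bars. Assume $\|\bar U\|_\infty<1$. For large $T$ there is a family $\mathcal N_T$ of regular plants, with orders bounded independently of $T$ and with
\[
\|W\bar W^{-1}-I\|_\infty+\|E-\bar E\|_\infty=O(T^{-1/6}),
\]
such that
\[
\inf_{\text{observers}}\ \sup_{\mathcal N_T}\ \Reg(T)\ge(2-o(1))\,\|F\bar PH^\top\|_*\sqrt{pT}.
\]
The observers may be designed with knowledge of $\mathcal N_T$. Under \eqref{first}, $\|F\bar PH^\top\|_*=a\bar J/\sqrt{1-a^2}$.
\end{theorem}

In this section, hidden constants may depend on the fixed plant, but not on the observer.

\begin{proof}
Put $\lambda=\|F\bar PH^\top\|_*$. We may assume $\lambda>0$. Choose $X\in\RR^{r\times m}$ with $\|X\|\le1$ and $\tr(F\bar PH^\top X^\top)=\lambda$. Put $\rho=T^{-1/6}$.

\emph{The family.} Let $\mathbb V$ be the span of the filters $\Theta XM\Delta$ with $\Theta\in\RR^{p\times r}$ and $\Delta\in\RR^{r\times p}$. It is a finite-dimensional space of stable, strictly proper filters. Fix a basis of it. For $\theta=(\Theta,V)\in\RR^{p\times r}\times\mathbb V$, define
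\[
W_\theta=(I-\Theta XM\bar\Gamma-V)\bar W,\qquad E_\theta=\bar E+\Theta X\bar S-V\bar E .
\]
Let the coordinates of $\Theta/\rho$ and $V/\rho^2$ be independent, with density proportional to $\cos^4(\pi t/2)$ on $[-1,1]$. Denote this prior density of $\theta$ by $\varphi$.

For large $T$ and $\theta$ in its support, $U_\theta=E_\theta Y^\circ$ has norm less than one. So $I-U_\theta U_\theta^*$ has a stable rational spectral factor $N_\theta$ of bounded degree. Consider the plant
\[
y_1=E_\theta(u+d)+N_\theta\omega_1,\qquad y=W_\theta^{-1}y_1,
\]
where $\omega_1$ is independent standard white Gaussian noise. The first block is stable and its uncontrolled output has spectrum $I$. It therefore has a stable Kalman filter with innovation $y_1-E_\theta u$. Start this block in steady state with zero filter state.

Realize the second block on the state of $W_\theta$, starting from rest. This state is a known function of the past outputs and has zero error covariance. It adds to $\mathcal A_c$ only the modes of $W_\theta$, which lie in the closed unit disc. The plant is thus regular, with $\Lambda=\bar\Lambda$, $W=W_\theta$ and $E=E_\theta$. These plants form $\mathcal N_T$.

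Put $\bar\eps=\bar Wy-\bar Eu$, which is a function of the data. By the definitions and \eqref{gain}, the innovation and the gain of plant $\theta$ are
\begin{align}
\eps_\theta&=\bar\eps-\Theta X(u+M\bar\Gamma\bar\eps)-V\bar\eps,\label{epstheta}\\
\Gamma_\theta&=\bar\Gamma+F\bar PH^\top X^\top\Theta^\top-\langle Z^\circ,V\bar U\rangle.\label{gammatheta}
\end{align}
Both are affine in $\theta$. All $\Gamma_\theta$ lie in a Frobenius ball $\mathbb B$ of radius $O(\rho)$ about $\bar\Gamma$.

\emph{Splitting the regret.} From now on, expectations include the prior. By \eqref{regret}, the average regret of an observer is $\mathcal R=\rms{u+M\Gamma_\theta\eps_\theta}^2$. We may assume $\mathcal R\le2\lambda\sqrt{pT}$. Put $g=u+M\Gamma_\theta\bar\eps$. From \eqref{epstheta},
\[
\|\bar\eps-\eps_\theta\|\lesssim\rho\|g\|+\rho^2\|\bar\eps\|,\qquad
\|g\|\le\|u+M\Gamma_\theta\eps_\theta\|+O(\|\bar\eps-\eps_\theta\|).
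\]
For small $\rho$, these give $\|\bar\eps-\eps_\theta\|\lesssim\rho\|u+M\Gamma_\theta\eps_\theta\|+\rho^2\|\eps_\theta\|$. Hence
\begin{equation}\label{close}
\rms{\bar\eps-\eps_\theta}\lesssim T^{1/6},\qquad \rms{g}^2\le\mathcal R+o(\sqrt T).
\end{equation}

Let $\check\Gamma$ be the least-norm minimizer of $\|u+M\Delta\bar\eps\|$ over $\Delta\in\mathbb B$, and put $\check g=u+M\check\Gamma\bar\eps$. Both are functions of the data alone. Write $\tilde\Gamma=\check\Gamma-\Gamma_\theta$. Projection onto a convex set gives
\[
\|g\|^2\ge\|\check g\|^2+\|M\tilde\Gamma\bar\eps\|^2 .
\]
Since $\|\tilde\Gamma\|\lesssim\rho$, \eqref{close} gives $\rms{M\tilde\Gamma(\bar\eps-\eps_\theta)}=O(1)$. By \eqref{iso} and \eqref{wick}, the matrix of the quadratic form $\Delta\mapsto\|M\Delta\eps_\theta\|^2$ differs from $TI$ by $O(\sqrt T)$ in expected norm. Combining these facts,
\begin{equation}\label{split}
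\mathcal R\ge\rms{\check g}^2+T\rms{\tilde\Gamma}^2-o(\sqrt T).
\end{equation}

\emph{The information bound.} Fix the data, including the random numbers of the observer. Since $\Lambda$ does not depend on $\theta$, the posterior density is
\[
\phi(\theta)\propto\varphi(\theta)\exp(-\|\eps_\theta\|^2/2).
\]
It is twice continuously differentiable with compact support. Let $I_{ij}$ be the $p\times r$ matrix units. Let $\partial_{ij}$ be the derivative in $\theta$ along
\[
\big(I_{ij},\ I_{ij}XM(\check\Gamma-\bar\Gamma)\big).
\]
This direction depends on the data but not on $\theta$. From \eqref{epstheta} and \eqref{gammatheta},
\[
\partial_{ij}\eps_\theta=-I_{ij}X\check g,\qquad \sum_{i,j}\partial_{ij}(\Gamma_\theta)_{ji}=p\lambda+O(\rho).
\]
Integration by parts in $\theta$ gives
\begin{align*}
\int\tilde\Gamma_{ji}\,(\partial_{ij}\log\phi)\,\phi\,d\theta&=\partial_{ij}(\Gamma_\theta)_{ji},\\
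\int(\partial_{ij}\log\phi)^2\phi\,d\theta&=\|I_{ij}X\check g\|^2-\int(\partial_{ij}^2\log\varphi)\,\phi\,d\theta .
\end{align*}
In the scaled coordinates $t_l$ of the prior, each direction has size $O(1/\rho)$. So $|\partial_{ij}^2\log\varphi|\lesssim\rho^{-2}\sum_l\sec^2(\pi t_l/2)$, and the right side has prior mean $O(T^{1/3})$. Also $\sum_{i,j}\|I_{ij}X\check g\|^2\le p\|\check g\|^2$. Sum over $i,j$, average over the data, and apply the Cauchy--Schwarz inequality:
\[
(p\lambda-O(\rho))^2\le\rms{\tilde\Gamma}^2\,\big(p\rms{\check g}^2+O(T^{1/3})\big).
\]
Thus the product of $T\rms{\tilde\Gamma}^2$ and $\rms{\check g}^2+O(T^{1/3})$ is at least $(1-o(1))p\lambda^2T$. Their sum is at least twice the square root of this, and \eqref{split} gives $\mathcal R\ge(2-o(1))\lambda\sqrt{pT}$.

Finally, under \eqref{first}, $F\bar PH^\top=a\beta\bar P\succeq0$ has trace $a\bar J/\beta$.
\end{proof}

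Suppose in addition that the fixed plant is stable and that \eqref{first} holds. For large $T$, the plants in $\mathcal N_T$ are then uniformly stable. Their realizations and Kalman gains can be taken bounded, because stabilizing Riccati solutions depend continuously on the data. So $R=O(\log T)$ and $J=\bar J+o(1)$ on $\mathcal N_T$. Theorems \ref{thm:main} and \ref{thm:lower} give
\[
\lim_{T\to\infty}\frac1{\sqrt T}\ \inf_{\text{observers}}\ \sup_{\mathcal N_T}\ \Reg(T)=\frac{2a\bar J\sqrt p}{\sqrt{1-a^2}} .
\]
Algorithm \ref{alg:2} attains this limit without knowing $\mathcal N_T$, or even the order of the plant.

\section{Conclusions}

A disturbance observer has been built from noisy closed-loop data by learning the output innovations and one constant gain. For regular plants whose signals grow at most polynomially, it recovers the performance of the Kalman observer, whatever their zeros, delay and order. For first-order disturbances, its regret has the optimal leading constant near every stable plant with independent, nondegenerate sensor noise.

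The results assume Gaussian noise and a known disturbance model. The exact constant for higher-order disturbance models remains open, as does an efficient implementation outside the setting of Remark \ref{rem:rls}.

\end{document}
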